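\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MIN}{{\small\textsf{MIN}}}
\newcommand{\MAX}{{\small\textsf{MAX}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hnorm}[1]{\|#1\|_{\mathsf{H}}}
\DeclareMathOperator{\reach}{reach}

\title{\bf An elementary proof of the hypergraph criterion\\ for bounded slice spaces of Shapley operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Akian, Gaubert and Hochart characterized the Shapley operators on $\R^n$ whose slice spaces are all bounded in Hilbert's seminorm, by a reachability condition in two directed hypergraphs.
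We give a short, self-contained proof of their theorem, in full generality.
When the condition fails, we exhibit an unbounded slice space directly, by freezing two sets of coordinates and iterating a monotone map on a finite grid.
The converse needs a single application of the pigeonhole principle.
When the condition holds, we also bound each slice space explicitly, and an example shows that this bound can be tight up to a factor of two.
\end{abstract}

\noindent{\bf Keywords:} Zero-sum games, ergodic equation, nonlinear Perron-Frobenius theory, directed hypergraphs.

\section{Introduction}

\paragraph{Motivation.}
Consider a zero-sum stochastic game with $n$ states and Shapley operator $T$.
Its mean payoff exists, and is the same for all initial states, as soon as the ergodic equation $T(u)=\lambda e+u$ has a solution.
Gaubert and Gunawardena~\cite{GG04} approached this equation through the \emph{slice spaces}, the sets on which $T(x)-x$ stays between two given constants.
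They asked for a combinatorial description of the operators for which all these sets are bounded in Hilbert's seminorm.
Akian, Gaubert and Hochart~\cite[Th.~6]{AGH15b} gave the answer in terms of two hypergraphs.
Their statement involves only the order and the additive structure of $\R^n$, so it is natural to look for a proof at the same level.

\paragraph{Main result.}
We give such a proof of their result, restated below as Theorem~\ref{thm:main}, for every monotone and additively homogeneous self-map of $\R^n$.
The main simplification is in the necessity of the hypergraph condition.
If the condition fails, the two players control disjoint sets of states $I$ and $J$.
We freeze the coordinates at $0$ on $I$ and at $t$ on $J$, and we update the other ones by $T$, rounded down, until they stop moving.
The resulting vector has seminorm $t$, and it lies in a slice space that does not depend on $t$.
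No earlier result is needed, and the only fixed point principle involved is that a nondecreasing sequence in a finite ordered set is eventually constant.

\paragraph{Related results.}
The theorem is stated without proof in~\cite{AGH15b}, where necessity is attributed to degree theory.
The closest work, and the simplest complete proof that we know of, is~\cite[Sec.~2.3]{AGH20}.
It obtains necessity from a nonlinear eigenvector theorem and from growth estimates for the orbits of a perturbed operator.
Lins~\cite{Lin21} recovered the criterion from a theorem on nonexpansive maps in polyhedral normed spaces, proved with horofunctions.
The subject is also treated in the thesis~\cite{Hoc16}, which we have not been able to consult.
We borrow the notion of dominion from~\cite{AGH20}, and our proof of sufficiency is a shortened form of the one given there.
Our grid is modeled on the faces of the hypercube used in~\cite[Sec.~4]{AGH15a} for games with bounded payments.

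Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:main} contains the theorem, its proof, and a quantitative complement.
Section~\ref{sec:compar} compares the proof with the earlier ones and works out an example.

\section{Preliminaries on Shapley operators}
\label{sec:prelim}

\subsection{Shapley operators}
Let $S=\{1,\dots,n\}$.
We write $e_K\in\R^n$ for the indicator vector of $K\subset S$, and we set $e=e_S$.
Vectors are compared entrywise.

\begin{definition}
A \emph{Shapley operator} is a map $T:\R^n\to\R^n$ that is monotone ($x\le y$ implies $T(x)\le T(y)$) and additively homogeneous ($T(x+\lambda e)=T(x)+\lambda e$ for all $\lambda\in\R$).
\end{definition}

The dynamic programming operator of a zero-sum game on the state space $S$, between Players \MIN\ and \MAX, has these two properties.
We use nothing else about it.

\subsection{Slice spaces and the ergodic eigenproblem}
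The \emph{slice spaces} of $T$ and \emph{Hilbert's seminorm} are defined by
\[
\Scal_\alpha^\beta(T)=\{x\in\R^n\mid \alpha e+x\le T(x)\le\beta e+x\},\qquad
\Hnorm{x}=\max_{i\in S} x_i-\min_{i\in S} x_i ,
\]
where $\alpha,\beta\in\R$.
Boundedness of a slice space always refers to this seminorm.
Adding a multiple of $e$ to $x$ changes neither $\Hnorm{x}$ nor $T(x)-x$.

If some slice space is nonempty and bounded, then the ergodic equation has a solution $(\lambda,u)\in\R\times\R^n$; see \cite[Th.~4.1]{Nus88} and~\cite{GG04}.
This explains the interest of Theorem~\ref{thm:main}, but it plays no part in the proof.

\section{Hypergraph conditions for bounded slice spaces}
\label{sec:main}

\subsection{The hypergraphs and the reachability criterion}
Following~\cite{AGH15b}, we attach to $T$ two directed hypergraphs $\Hcal^+$ and $\Hcal^-$ with node set $S$.
For a nonempty set $K\subset S$ and a state $i\notin K$, the pair $(K,\{i\})$ is a \emph{hyperarc}
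\[
\text{of $\Hcal^+$ if }\lim_{t\to+\infty}T_i(te_K)=+\infty,\qquad
\text{of $\Hcal^-$ if }\lim_{t\to+\infty}T_i(-te_K)=-\infty .
\]
A set $U\subset S$ is \emph{invariant} in one of these hypergraphs $\Hcal$ if $i\in U$ for every hyperarc $(K,\{i\})$ of $\Hcal$ with $K\subset U$.
The set $\reach(K,\Hcal)$ of nodes \emph{reachable} from $K$ is the smallest invariant set containing $K$.

\begin{definition}
Two disjoint sets $I,J\subset S$ form a \emph{conjugate pair} if
\[
\reach(J,\Hcal^+)=S\setminus I\quad\text{and}\quad\reach(I,\Hcal^-)=S\setminus J .
\]
The pair is \emph{nontrivial} if $I$ and $J$ are both nonempty.
\end{definition}

\begin{theorem}[{\cite[Th.~6]{AGH15b}}]
\label{thm:main}
A Shapley operator $T:\R^n\to\R^n$ has all its slice spaces bounded in Hilbert's seminorm if, and only if, it has no nontrivial conjugate pair.
\end{theorem}

\subsection{Proof of the criterion}
In the terminology of~\cite{AGH20}, a nonempty set $I\subset S$ is a \emph{dominion of} \MIN\ if $S\setminus I$ is invariant in $\Hcal^+$, and a nonempty set $J\subset S$ is a \emph{dominion of} \MAX\ if $S\setminus J$ is invariant in $\Hcal^-$.
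By \emph{disjoint dominions} $(I,J)$ we mean a dominion $I$ of \MIN\ and a dominion $J$ of \MAX\ with $I\cap J=\emptyset$.

\begin{lemma}
\label{lem:dom}
A nontrivial conjugate pair exists if, and only if, disjoint dominions exist.
\end{lemma}

\begin{proof}
Sets of reachable nodes are invariant, so a nontrivial conjugate pair consists of disjoint dominions.
Conversely, take disjoint dominions $(I,J)$ with $|I|+|J|$ maximal.
The complement of $\reach(J,\Hcal^+)$ is a dominion of \MIN\ that contains $I$ and avoids $J$, so it equals $I$.
In the same way, the complement of $\reach(I,\Hcal^-)$ equals $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:dom}, we have to show that disjoint dominions exist exactly when some slice space is unbounded.
We may assume that $T(0)=0$.
Indeed, $T$ and $T-T(0)$ have the same hypergraphs, and each slice space of one lies in a slice space of the other.
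Then $T(te)=te$, so $T$ maps the cube $[0,t]^n$ into itself for every $t\ge0$.

\medskip
\noindent\emph{From disjoint dominions to an unbounded slice space.}
Let $(I,J)$ be disjoint dominions.
For $i\in I$ and $j\in J$, the pairs $(S\setminus I,\{i\})$ and $(S\setminus J,\{j\})$ are not hyperarcs of $\Hcal^+$ and $\Hcal^-$, respectively.
As $T$ is monotone, there is thus a constant $c\ge1$ such that
\begin{equation}
\label{eq:c}
T_i(te_{S\setminus I})\le c\quad\text{and}\quad T_j(-te_{S\setminus J})\ge-c
\qquad(i\in I,\ j\in J,\ t\ge0).
\end{equation}
Fix an integer $t\ge0$, and let $X$ be the finite set of vectors in $\{0,\dots,t\}^n$ that are equal to $0$ on $I$ and to $t$ on $J$.
Define $F:X\to X$ by $F_\ell(x)=\lfloor T_\ell(x)\rfloor$ for $\ell\notin I\cup J$.
This map is monotone, so its orbit from the least element $te_J$ of $X$ is nondecreasing, and ends at a fixed point $x$.
Since $te_J\le x\le te_{S\setminus I}$, we get
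\begin{align*}
0&\le T_\ell(x)-x_\ell<1 &&\text{for }\ell\notin I\cup J,\\
0&\le T_i(x)-x_i\le T_i(te_{S\setminus I})\le c &&\text{for }i\in I,\\
0&\ge T_j(x)-x_j\ge T_j(te_J)-t=T_j(-te_{S\setminus J})\ge-c &&\text{for }j\in J.
\end{align*}
Hence $x\in\Scal_{-c}^{c}(T)$.
As $\Hnorm{x}=t$ and $t$ is arbitrary, this slice space is unbounded.

\medskip
\noindent\emph{From an unbounded slice space to disjoint dominions.}
Let $x^k\in\Scal_\alpha^\beta(T)$ with $\Hnorm{x^k}\to\infty$.
Subtracting multiples of $e$ from $x^k$ gives a vector $y^k$ with minimum $0$ and a vector $z^k$ with maximum $0$, both in $\Scal_\alpha^\beta(T)$.
By the pigeonhole principle, we may pass to a subsequence along which the set $L=\{i\mid y_i^k\ge\Hnorm{x^k}/2\}$ does not depend on $k$.
Put
\[
I=\{i\mid y^k_i\not\to+\infty\},\qquad J=\{j\mid z^k_j\not\to-\infty\}.
\]
These sets are nonempty, because each $y^k$ and each $z^k$ has a zero entry.
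They are disjoint, because $y^k_i\to+\infty$ for $i\in L$, while $z_i^k=y_i^k-\Hnorm{x^k}\to-\infty$ for $i\notin L$.

If $(K,\{i\})$ is a hyperarc of $\Hcal^+$ with $K\subset S\setminus I$, then $t_k=\min_{\ell\in K}y_\ell^k\to+\infty$, and
\begin{equation}
\label{eq:propagate}
\beta+y_i^k\ge T_i(y^k)\ge T_i(t_ke_K)\to+\infty ,
\end{equation}
so $i\notin I$.
Dually, if $(K,\{j\})$ is a hyperarc of $\Hcal^-$ with $K\subset S\setminus J$, then $s_k=\max_{\ell\in K}z^k_\ell\to-\infty$ and $\alpha+z_j^k\le T_j(z^k)\le T_j(s_ke_K)\to-\infty$, so $j\notin J$.
Thus $(I,J)$ are disjoint dominions.
\end{proof}

Without the rounding, the equation $F(x)=x$ is a Dirichlet problem.
It is the dynamic programming equation of the game stopped on reaching $I\cup J$, with final payment $0$ on $I$ and $t$ on $J$.
The dominion property~\eqref{eq:c} says that the error made by stopping is bounded uniformly in $t$.

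\subsection{Quantitative aspects}
The proof of Theorem~\ref{thm:main} is complete, and what follows is a complement.
Applying the pigeonhole principle to the level sets of one vector, rather than to a sequence, gives an explicit bound.
The recursion is in the spirit of the estimates along the paths of a graph in~\cite{GG04}.

Fix $\alpha,\beta\in\R$.
Since there are finitely many hyperarcs, we can choose numbers $0=r_0\le r_1\le\dots\le r_{n-1}$ such that, for all $0\le m\le n-2$ and all $t>r_{m+1}$,
\begin{equation}
\label{eq:r}
\begin{aligned}
T_i(te_K)&>\beta+r_m&&\text{for every hyperarc $(K,\{i\})$ of $\Hcal^+$},\\
T_i(-te_K)&<\alpha-r_m&&\text{for every hyperarc $(K,\{i\})$ of $\Hcal^-$}.
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop:bound}
Let $T:\R^n\to\R^n$ be a Shapley operator with no nontrivial conjugate pair, and let $0=r_0\le\dots\le r_{n-1}$ satisfy~\eqref{eq:r}.
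Then $\Hnorm{x}\le2r_{n-1}$ for all $x\in\Scal_\alpha^\beta(T)$.
\end{proposition}

\begin{proof}
Suppose that $x\in\Scal_\alpha^\beta(T)$ and $\Hnorm{x}>2r_{n-1}$.
Let $y$ and $z$ be the translates of $x$ along $e$ with minimum $0$ and maximum $0$, respectively.
The $n$ sets $U_m=\{i\mid y_i>r_m\}$, $0\le m\le n-1$, are nested, nonempty, and different from $S$.
Hence $U_m=U_{m+1}$ for some $m$.
If $(K,\{i\})$ is a hyperarc of $\Hcal^+$ with $K\subset U_{m+1}$, then $t=\min_{\ell\in K}y_\ell>r_{m+1}$, so
\[
\beta+y_i\ge T_i(y)\ge T_i(te_K)>\beta+r_m ,
\]
that is, $i\in U_m$.
Thus $I=S\setminus U_m$ is a dominion of \MIN, and $y_i\le r_{n-1}$ on $I$.
The same argument for the sets $\{j\mid z_j<-r_m\}$ gives a dominion $J$ of \MAX\ on which $z_j\ge-r_{n-1}$.
These dominions are disjoint, since $y_i-z_i=\Hnorm{x}>2r_{n-1}$ for all $i$.
This contradicts Lemma~\ref{lem:dom}.
\end{proof}

\section{Comparison with earlier proofs and illustrative example}
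\label{sec:compar}

\subsection{The proof by perturbed orbits}
In~\cite[Sec.~2.3]{AGH20}, necessity also starts from the bounds~\eqref{eq:c}, but then passes through the ergodic equation.
A two-sided induction shows that, for $s$ large, the iterates of $se_J+T$ grow at different linear rates on $I$ and on $J$.
So the mean payoff of this operator is not a constant vector, and its ergodic equation has no solution.
The eigenvector theorem recalled in Section~\ref{sec:prelim} then implies that some slice space is unbounded.

That last step can be avoided, since nonexpansiveness confines every orbit of $se_J+T$ to one slice space of $T$; see the proof of~\cite[Th.~3.1]{Lin21}.
Even in this shortened form, the argument needs the perturbation, the growth estimates and nonexpansiveness.
Our construction needs none of the three.
It is checked by one line of inequalities for each kind of state, and it gives a point of every integer seminorm in one explicit slice space.

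For sufficiency, the inequality~\eqref{eq:propagate} is taken from~\cite{AGH20}.
It is preceded there by two successive extractions, each making a set of bounded coordinates as large as possible.
These are unnecessary, because divergence propagates along hyperarcs whatever the other coordinates do.
One cut at the midrange is enough to keep $I$ and $J$ apart.

\subsection{Polyhedral norms and hypercube faces}
The results of~\cite[Sec.~3--5]{Lin21} cover all nonexpansive maps of finite-dimensional polyhedral normed spaces.
They rest on a description of the horofunctions and on a fixed point theorem for nonexpansive maps.
Our argument depends on the order of $\R^n$ and does not have this generality.

In~\cite[Sec.~4]{AGH15a}, the operator is also positively homogeneous, and disjoint dominions correspond to an \emph{invariant} face of the hypercube.
For a general Shapley operator, the face $\{x\mid te_J\le x\le te_{S\setminus I}\}$ need not be invariant.
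Freezing the coordinates in $I\cup J$ restores invariance at a bounded cost.
The iteration of $F$ is then the finite case of the Knaster--Tarski argument~\cite{Tar55}.

\subsection{Example}
Let $n\ge2$ and $\mu(x)=\min_j x_j$.
Define $T_n(x)=x_n$ and, for $i<n$,
\begin{align*}
T_i(x)&=\inf_{0<p\le1,\ j\in S}\big(p-1-\log p+p\,x_{i+1}+(1-p)x_j\big)\\
&=\mu(x)+\log\big(1+x_{i+1}-\mu(x)\big).
\end{align*}
The first expression shows that $T$ is a Shapley operator.
In state $i<n$, Player \MIN\ moves to a state of his choice, except with a probability $p$ of moving to $i+1$, and his cost blows up as $p$ tends to $0$.

The hyperarcs of $\Hcal^+$ are the pairs $(K,\{i\})$ with $i\notin K$ and $i+1\in K$.
For these, $T_i(te_K)=\log(1+t)$ when $t\ge0$.
The hyperarcs of $\Hcal^-$ are the pairs $(K,\{i\})$ with $K\ne\emptyset$, $i\notin K$ and $i<n$.
For these, $T_i(-te_K)\le\log(1+t)-t$ when $t\ge0$.
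It follows that every dominion of either player contains the state $n$.
By Lemma~\ref{lem:dom} and Theorem~\ref{thm:main}, all the slice spaces are bounded.

Take $\alpha=0$ and $\beta=1$, and set $r_0=0$ and $r_{m+1}=\exp(1+r_m)-1$.
For $t>r_{m+1}$, we have $\log(1+t)>1+r_m$ and
\[
t-\log(1+t)>r_{m+1}-(1+r_m)\ge\tfrac12(1+r_m)^2>r_m ,
\]
so~\eqref{eq:r} holds.
On the other hand, the vector $x=(r_0,\dots,r_{n-1})$ satisfies $T(x)-x=(1,\dots,1,0)$, so it belongs to $\Scal_0^1(T)$.
Therefore
\[
r_{n-1}\le\sup_{x\in\Scal_0^1(T)}\Hnorm{x}\le2r_{n-1}.
\]
For this operator, the bound of Proposition~\ref{prop:bound} is a tower of $n-1$ exponentials, and it is exact up to a factor of two.

\end{document}
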